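# A Fourth-Power Law for Joins in Memory Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An I/O-efficient join algorithm is usually tuned to one memory size, whereas a machine has several. We determine how much can be lost by serving all of them at once. The task is to enumerate, without storing, the result of a fixed natural join, and costs are worst-case functions of the input size. For every $\epsilon>0$, we construct a join on which every cache-oblivious algorithm needs $T^{4-\epsilon}$ I/Os at some cache size where a cache-aware algorithm needs at most $T$. The bound is unconditional and allows randomization and arbitrary encodings of the data.

The exponent 4 is tight in two settings. If computation is free at every level of the hierarchy, we find the exact exponent for each number $h$ of levels; it is the golden ratio for $h=2$ and tends to 4. In the ideal-cache model with a tall cache, every linear-space, time-efficient tiling algorithm has a cache-oblivious counterpart of cost $O(T^4)$ on a cache larger by a constant factor. Finally, if cost is measured by domain size instead of input size, the exact exponent for tall caches of polynomial size is $\mathrm e=2.718\ldots$

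## 1. Introduction

Much of the cost of a large join lies in moving data. The theory of worst-case optimal joins has studied this cost at a single boundary: between disk and memory in the external memory (EM) model, or between network and machine in the massively parallel computation (MPC) model. Real systems have several such boundaries, and one execution pays at all of them. For matrix multiplication, sorting, and triangle enumeration, one algorithm is optimal at every boundary, provided the caches are tall [11, 21]. This paper asks how far one-boundary bounds can be trusted for joins in general.

### 1.1. Problem Definition

**Joins.** A *relation* is a finite set of tuples over a set of attributes, called its *scheme*. A *query* $\mathcal Q$ is a set of relations with distinct schemes. Its *hypergraph* has the attributes as vertices and the schemes as edges. The result $\mathit{Join}(\mathcal Q)$ consists of the tuples over all attributes whose projection on each scheme belongs to the corresponding relation. The *size* of $\mathcal Q$ is its total number of tuples. A *subquery* is obtained by deleting tuples.

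The hypergraph is fixed, and hidden constants may depend on it. An algorithm must handle every query of size at most $m$ with that hypergraph. Each value fits in a word of $\Theta(\log m)$ bits. As in [17, 21], the algorithm must *emit* every result tuple and nothing else, but need not store what it emits. Repetitions are allowed. A randomized algorithm must be correct with probability at least $2/3$ on every input.

**Computation Models.** In the *ideal-cache model* [11], a RAM program with $O(1)$ registers accesses its memory through a cache of $M$ words, organized in blocks of $B$ words and managed optimally. The cost is the number of cache misses, or I/Os. We assume throughout that the cache is *tall*, meaning $B\le\sqrt M$. A program is *cache-aware* if it may depend on $M$ and $B$, and *cache-oblivious* otherwise.

Our lower bounds hold in a stronger model, the *hierarchy* $(M_1,\dots,M_h)$, where $h$ is a constant and $M_1\ge\dots\ge M_h$.

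- Level 0 is an unbounded disk that holds the input and answers read and write requests.
- Level $j\ge1$ has $O(M_j)$ words of memory and its own processor.
- One level is active at a time. It may rewrite its memory, halt, or send a word to an adjacent level, which then becomes active. Only level $h$ may emit tuples.

As in the MPC model, computation is free. Each action may be any function of the active level's memory, the word it has just received, and a shared random string. The *traffic* $\tau_j$ is the number of words exchanged between levels $j-1$ and $j$. The algorithm knows all the $M_j$. The case $h=1$ is the EM model [1] with $B=1$.

### 1.2. Previous Results

Ketsman, Suciu, and Tao [17] showed that joins of binary relations can be solved on $p$ machines with load $\tilde O(m/p^{1/\rho})$, where $\rho$ is the fractional edge covering number. Through a reduction from [18], they obtained an EM algorithm with $\tilde O((m/M)^\rho M/B)$ I/Os when $M$ is at least a suitable power of $m$. Deng and Tao [7] reached the optimal EM bound for subgraph enumeration with a randomized algorithm. For triangles, Pagh and Silvestri [21] had done so cache-obliviously.

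These bounds correspond to dividing a query into about $(m/M)^\rho$ pieces of size $M$. Such divisions can be nested without polynomial loss, because $(m/M_1)^\rho(M_1/M_2)^\rho=(m/M_2)^\rho$. Beyond binary relations, $\rho$ no longer determines the cost, as the *boat join* shows [14, 15]. Frisk, Fan, and Koutris [12] recently achieved load $\tilde O(m/p^{1/\kappa})$ on large inputs for every join, where $\kappa\ge\rho$ is a new parameter. These lower and upper bounds concern one boundary.

When Frigo et al. [11] introduced cache-oblivious algorithms, they asked whether knowing the cache gives an asymptotic advantage, and whether a simulation bounds that advantage. Sorting without a tall cache and permuting exhibit gaps [4], as does searching [2], but these gaps are at most logarithmic. Closest to our work, Bilardi and Peserico [3] constructed computation graphs for which every schedule loses a polynomial factor on one of two hierarchical memories. Their result concerns the reorderings of a fixed computation. We are not aware of a published bound that gives the optimal exponent of the loss, or that applies to all algorithms for a join.

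### 1.3. Our Contributions

Section 2 defines constants $\beta_h$ with $\beta_2=(1+\sqrt5)/2$, $\beta_h\le4$, and $\beta_h\to4$. We prove the following.

- **A lower bound** (Theorem 4.5). For every $h$ and $\epsilon$, there are a join and memory sizes $M_j=m^{1-\delta_j}$ such that memory $M_j$ alone permits cost $T_j$, but every algorithm for the hierarchy has traffic at least $T_j^{\beta_h-\epsilon}$ at some level $j$. The hypergraph depends on $h$ and $\epsilon$.
- **A matching simulation** (Theorem 5.1). For every join, any deterministic one-level algorithms of costs $T_1,\dots,T_h\ge m$ can be combined into one algorithm with traffic $O(T_j^{\beta_h})$ at every level. This uses free computation at every level.
- **Bounded domains** (Theorem 6.2). Suppose that values come from $[n]=\{1,\dots,n\}$ and that cost is a worst-case function of $n$. For caches of size polynomial in $n$, every join has a cache-oblivious algorithm of cost $T^{\mathrm e+o(1)}$, where $T$ is the best cache-aware cost. No smaller constant can replace $\mathrm e$.

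**Overview of Our Techniques.** We encode a hitting set problem as a join. Each *item* of the problem becomes a wide relation, which we call a *record*. Each set of items becomes many small-arity relations, called *filters*, that connect the records of those items. An algorithm can "buy" an item by looping over the tuples of its record, which multiplies its cost by $m$. Additional relations, called *guards*, ensure on every input that buying any one item of a set makes all the filters of that set easy to handle.

Two further ingredients are needed. The first makes different sets matter at different memory sizes. Cutting $K$ filters into pieces of size $m^{1-\delta}$ costs a factor $m^{K\delta}$, which is negligible or prohibitive according to the number $K$ of filters. The second prevents an algorithm from profiting from a partial purchase. In our hard input, the columns of a record form a codeword of a list-recoverable code. Most of these columns retain almost their full range until the record is nearly fixed.

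An execution on a hierarchy then yields one hitting set per level, and these sets are nested: what is bought for a large memory stays bought for the smaller ones. Choosing nested hitting sets contains the *online bidding* problem, whose optimal ratio is 4. Over a bounded domain, partial purchases are always possible, and the ratio drops to $\mathrm e$.

### 1.4. An Application: Cache-Oblivious Algorithms

Every RAM program can be run on a hierarchy. Our lower bound therefore gives a join on which every cache-oblivious algorithm needs $T^{4-\epsilon}$ I/Os at a cache where $T$ suffice (Corollary 4.6).

Conversely, suppose that a cache-aware algorithm works by generating cache-sized subqueries, using linear space and $O(M^2)$ amortized time per subquery. If loading these subqueries takes $T$ I/Os, the algorithm can be made cache-oblivious at cost $O(T^4)$, on a cache larger by a constant factor (Theorem 5.2). The cache-aware algorithms in our lower bound are of this kind. For this class of join algorithms, both questions of [11] thus have the same exponent as their answer.

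## 2. Bidding and Hitting Sets

**Bidding.** Let $c=(c_1,\dots,c_h)$ satisfy $0<c_1\le\dots\le c_h$. A *plan* is a sequence of levels $j_1<\dots<j_k=h$. It *charges* level $j$ the amount $c_{j_1}+\dots+c_{j_a}$, where $a$ is the smallest index with $j_a\ge j$. Define
$$
\mathit{ratio}(c)=\min_{\text{plans}}\ \max_j\ \frac{\text{charge of level } j}{c_j},
\qquad
\beta_h=\sup_c\ \mathit{ratio}(c).
$$
This is online bidding over a finite universe. The constant 4 below is well known; see Chrobak et al. [6], and [19] for other incremental problems. We include a proof for completeness.

**Lemma 2.1.** *We have $\beta_2=(1+\sqrt5)/2$, $\beta_h\le4$ for all $h$, and $\lim_{h\to\infty}\beta_h=4$.*

*Proof.* For $h=2$ and $z=c_2/c_1$, the two plans have ratios $z$ and $1+1/z$. Their minimum is largest at the golden ratio.

For the upper bound, put into the plan, for each integer $i$ with $2^i\ge c_1$, the largest $j$ with $c_j\le 2^i$. A level with $2^{i-1}<c_j\le2^i$ is charged at most $2^{i+1}<4c_j$.

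For the limit, fix $1<\lambda<4$, choose $z>1$ with $\lambda'=z\lambda<4$, and let $c_j=z^{j-1}$. Suppose a plan has ratio at most $\lambda$. Write $s_a=c_{j_1}+\dots+c_{j_a}$ and $s_0=0$. Level 1 gives $s_1\le\lambda$. For $a<k$, level $j_a+1$ gives $s_{a+1}\le\lambda'(s_a-s_{a-1})$. The quotients $q_a=s_{a+1}/s_a$ therefore satisfy $q_1\le\lambda'$ and
$$
q_a\le\lambda'(1-1/q_{a-1})\le(\lambda'/4)\,q_{a-1}.
$$
All of them exceed 1, so $k$ is bounded by a function of $\lambda'$. But $z^{h-1}\le s_k\le 4^k$, which is impossible for large $h$. ∎

**Nested Hitting Sets.** A set *hits* a family if it intersects every member. Suppose the $c_j$ are integers, and take integers $\Delta\ge t\ge\max\{h,3\}$. Let $S_1,\dots,S_h$ be disjoint sets of items with $|S_j|=\Delta c_j$. Let $\mathcal H_j$ be the family of $t$-subsets of $S_j\cup\dots\cup S_h$ that intersect each of $S_j,\dots,S_h$.

**Lemma 2.2.** *The set $S_j$ hits $\mathcal H_1\cup\dots\cup\mathcal H_j$. If $C_1\subseteq\dots\subseteq C_h$ and each $C_j$ hits $\mathcal H_j$, then some $j$ satisfies $|C_j|\ge \mathit{ratio}(c)\,|S_j|-ht$.*

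*Proof.* The first claim follows from the definition. For the second, suppose $C_j$ missed at least $t$ items of each of $S_j,\dots,S_h$. The missed items would then contain a member of $\mathcal H_j$. Hence there is an $i(j)\ge j$ such that $C_j$ misses fewer than $t$ items of $S_{i(j)}$.

Define a plan by $j_0=0$ and $j_a=i(j_{a-1}+1)$, stopping at $h$. If $j_{a-1}<j\le j_a$, nesting implies that $C_j$ misses fewer than $t$ items of each of $S_{j_1},\dots,S_{j_a}$. So $|C_j|$ is at least $\Delta$ times the charge of level $j$, minus $ht$. Some level is charged at least $\mathit{ratio}(c)\,c_j$. ∎

***Example.*** Let $h=2$ and $c=(5,8)$. Separately, the two levels need about $5\Delta$ and $8\Delta$ items. Nested choices need about $(8\Delta,8\Delta)$ or $(5\Delta,13\Delta)$ items. Either way, one level loses a factor of at least about $1.6$.

## 3. From Executions to Nested Partitions

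We first check that the hierarchy is at least as strong as the ideal-cache model. The argument is the usual one for LRU replacement [22, 11].

**Lemma 3.1.** *Suppose an execution of a RAM program incurs $\mathit{miss}_j$ misses on a cache with parameters $(M_j,B_j)$, for each $j\in[h]$. It can be carried out on the hierarchy $(M_1,\dots,M_h)$ with $\tau_j=O(\mathit{miss}_j\cdot B_j+M_j)$ for all $j$.*

*Proof.* Run the program at level $h$, and order the memory cells by most recent access. Level $j$ stores the cells at positions $2M_{j+1}+1,\dots,2M_j$ together with their addresses, where $M_{h+1}=0$. All other cells are on the disk. An access moves its cell to the front and passes at most one cell outward at each boundary crossed. It adds $O(1)$ to $\tau_j$ if the cell was outside the first $2M_j$ positions, and nothing otherwise.

Cut the execution greedily into maximal intervals that access at most $2M_j$ distinct cells. Each interval adds $O(M_j)$ to $\tau_j$. Each interval but the last forces a cache of size $M_j$ to load at least $M_j$ words. ∎

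The next lemma combines the segment argument of Hong and Kung [13] with random thinning of the input. Random inputs serve a similar purpose in distributed lower bounds [18, 16].

**Lemma 3.2.** *Fix an algorithm for the hierarchy $(M_1,\dots,M_h)$ and a query $\mathcal Q^*$ of size at most $m$, with $m$ large. There is a subquery $\mathcal Q$ with $|\mathit{Join}(\mathcal Q)|=\Omega(|\mathit{Join}(\mathcal Q^*)|)$ on which the following holds with probability at least $1/2$. There exist partitions $\mathcal P_1,\dots,\mathcal P_h$ of $\mathit{Join}(\mathcal Q)$, each refining the previous one, such that*

1. *$|\mathcal P_j|\le\sum_{i\le j}(\tau_i/M_i+1)$;*
2. *every part of $\mathcal P_j$ has $O(M_j\log m)$ distinct projections on each scheme.*

*Proof.* Fix the random string. Cut an execution into *$j$-segments*, starting a new one whenever level $j$ is about to receive more than $M_j$ words from level $j-1$ in the current one. There are at most $\tau_j/M_j+1$ such segments.

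The tuples emitted in a $j$-segment are determined by its *description*: the state of levels $j,\dots,h$ at its start, and the words received from level $j-1$. There are at most $2^{b_j}$ descriptions, for some $b_j=\Theta(M_j\log m)$. For a description $\sigma$, let $D(\sigma)$ be the set of projections of its emitted tuples on all the schemes. This set does not depend on the input.

Obtain $\mathcal Q$ by keeping each tuple of $\mathcal Q^*$ independently with probability $1/2$. All of $D(\sigma)$ is present with probability at most $2^{-|D(\sigma)|}$. Call $\mathcal Q$ *bad* for the random string if it contains $D(\sigma)$ for some $j$ and some level-$j$ description with $|D(\sigma)|\ge2b_j$. This has probability at most $\sum_j2^{-b_j}=o(1)$.

Let $r$ be the number of relations. Each result tuple survives with probability $2^{-r}$. So, with probability at least $2^{-r-1}$, at least a $2^{-r-1}$ fraction of the result survives. By Markov's inequality, some such $\mathcal Q$ is bad with probability at most $1/6$ over the random string. On this input, the algorithm is correct and $\mathcal Q$ is not bad, with probability at least $1/2$.

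In such an execution, correctness implies that $\mathcal Q$ contains $D(\sigma)$ for every $j$-segment $\sigma$ that occurs. Hence $|D(\sigma)|<2b_j$. To define $\mathcal P_j$, cut the execution at the ends of all $i$-segments with $i\le j$, and group the result tuples by the interval in which they are first emitted. ∎

## 4. A Join That Encodes Hitting Sets

Let $\mathcal I$ be a finite ordered set of items and let $t\ge3$. Let $\mathcal H_1,\dots,\mathcal H_h$ be any non-empty families of $t$-subsets of $\mathcal I$.

### 4.1. The Hypergraph

Set $L=8t^2(t-1)$ and $r_h=|\mathcal I|+L\binom{|\mathcal I|}{t-1}$. For $j=h,h-1,\dots,1$, in this order, set
$$
\delta_j=1/r_j,\qquad K_j=16t^2r_j,\qquad r_{j-1}=r_j+|\mathcal H_j|\,L\,K_j .
$$
The memory sizes are $M_j=m^{1-\delta_j}$. They decrease with $j$.

Each item $v$ owns an attribute $X_v$ and attributes $Y_{v,l,j,k}$ for $l\in[L]$, $j\in[h]$, and $k\in[K_j]$. There are three kinds of relations.

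| relation | one for each | scheme |
|---|---|---|
| record $R_v$ | $v\in\mathcal I$ | all attributes owned by $v$ |
| guard $G_{I,l}$ | $(t-1)$-subset $I\subseteq\mathcal I$ and $l\in[L]$ | $Y_{v,l,j,k}$ for $v\in I$ and all $j,k$ |
| $j$-filter $F_{J,l,j,k}$ | $J\in\mathcal H_j$, $l\in[L]$, and $k\in[K_j]$ | $Y_{v,l,j,k}$ for $v\in J$ |

Thus $r_j$ counts the records, the guards, and the $i$-filters with $i>j$. The total number of relations is $r_0$. The number of guards does not depend on the $K_j$, although their arity does. This is why the definitions are not circular.

### 4.2. Serving One Level

**Lemma 4.1.** *Suppose $C\subseteq\mathcal I$ hits $\mathcal H_1\cup\dots\cup\mathcal H_j$. A deterministic RAM program with a cache of $M_j$ words solves every query of size at most $m$ while moving $O(m^{|C|+2})$ words.*

*Proof.* Write $M=M_j$. Cut the guards, the $i$-filters with $i>j$, and the records of the items outside $C$ into *chunks* of at most $\gamma M$ tuples, for a small constant $\gamma$. Loop over all ways to choose one chunk of each of these relations and one tuple of $R_v$ for each $v\in C$. The number of choices is
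$$
O\big(m^{|C|}(m/M)^{r_j}\big)=O(m^{|C|+1}).
$$

Fix a choice, and consider a filter $F_{J,l,i,k}$ with $i\le j$. Pick $v\in J\cap C$. Keep only those tuples of the filter that agree both with the chosen tuple of $R_v$ and with some tuple in the chosen chunk of $G_{J\setminus\{v\},l}$. These two schemes together contain the scheme of the filter. Each guard tuple therefore accounts for at most one kept tuple, and at most $\gamma M$ tuples are kept.

The resulting subquery fits in the cache. We assemble it with $O(1)$ scans of the input and solve it by nested loops inside the cache. Every result tuple appears under the choice that contains its projections. ∎

### 4.3. The Hard Input

We need a standard property of random codes, called list recovery [9]. Its connection to randomness condensers is discussed in [10]. Below, $N$ is large and is chosen so that the finitely many rational powers of $N$ that we use are integers.

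**Lemma 4.2.** *Fix rationals $0<b<a\le1$ and $\theta>0$, and an integer $K\ge4/((a-b)\theta)$. For any set $Z$ of size at most $N$, there are maps $f_1,\dots,f_K:Z\to[N^a]$ with the following property. For all sets $D_1,\dots,D_K\subseteq[N^a]$ of size at most $N^b$, fewer than $KN^b$ elements $z\in Z$ satisfy $f_k(z)\in D_k$ for at least $\theta K$ indices $k$.*

*Proof.* Choose the maps uniformly at random, and let $u=KN^b$. It suffices to consider sets of size exactly $N^b$, for which there are at most $N^u$ choices. For a fixed choice, the elements of $Z$ satisfy the condition independently, each with probability at most $2^KN^{-(a-b)\theta K}\le N^{-3}$. The probability that $u$ of them do so is at most $N^{-2u}$. The total failure probability is at most $N^{-u}<1$. ∎

Put $\alpha=1/(t-1)$, $\eta_j=\delta_j/(2t)$, and $\theta=1/(2t)$. Our choices of $L$ and $K_j$ allow us to apply Lemma 4.2 and obtain

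- maps $\psi_l:[N]\to[N^\alpha]$ for $l\in[L]$, with $b=1/t$;
- for each $j$, maps $\varphi_{j,k}:[N^\alpha]\to[N^{1/t}]$ for $k\in[K_j]$, with $b=1/t-\eta_j$.

Write $f_{l,j,k}=\varphi_{j,k}\circ\psi_l$.

**Lemma 4.3.** *Fix $j$ and sets $D_{l,k}\subseteq[N^{1/t}]$ of size at most $N^{1/t-\eta_j}$. Call $z\in[N]$ exceptional if $f_{l,j,k}(z)\in D_{l,k}$ for at least a $1/t$ fraction of the pairs $(l,k)$. At most $LN^{1/t}$ elements are exceptional.*

*Proof.* Let $D_l$ consist of the $y\in[N^\alpha]$ with $\varphi_{j,k}(y)\in D_{l,k}$ for at least $\theta K_j$ indices $k$. Then $|D_l|\le K_jN^{1/t-\eta_j}\le N^{1/t}$. Hence all but at most $LN^{1/t}$ elements $z$ have $\psi_l(z)\in D_l$ for fewer than $\theta L$ indices $l$. For these $z$, the fraction of pairs with $f_{l,j,k}(z)\in D_{l,k}$ is below $2\theta=1/t$. ∎

Each vector $x\in[N]^{\mathcal I}$ defines a tuple over all the attributes, by
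$$
X_v=x_v,\qquad Y_{v,l,j,k}=f_{l,j,k}(x_v).
$$
Let $\mathcal Q^*$ consist of the projections of these tuples on the schemes. A record has $N$ tuples, and a filter has at most $(N^{1/t})^t=N$. A tuple of $G_{I,l}$ is determined by $(\psi_l(x_v))_{v\in I}$, so a guard has at most $(N^\alpha)^{t-1}=N$ tuples.

Take the largest admissible $N\le m/r_0$, so that $N=\Theta(m)$. Then $\mathcal Q^*$ has size at most $m$. Since the records cover all attributes, its result can be identified with $[N]^{\mathcal I}$.

### 4.4. The Nested Hitting Set Theorem

**Theorem 4.4.** *For the hypergraph of Section 4.1, every algorithm for the hierarchy $(M_1,\dots,M_h)$, and all large $m$, there is an input of size at most $m$ on which the following holds with probability at least $1/2$. There are sets $C_1\subseteq\dots\subseteq C_h$ such that, for every $j$, $C_j$ hits $\mathcal H_j$ and*
$$
1+\max_{i\le j}\tau_i=\Omega\Big(m^{(1-\frac1{t-1})|C_j|}\Big).
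$$

*Proof.* Apply Lemma 3.2 to $\mathcal Q^*$, and fix an execution for which the partitions exist. From now on, the only randomness is a uniformly chosen result tuple $x\in\mathit{Join}(\mathcal Q)\subseteq[N]^{\mathcal I}$. Let $w_j$ be the part of $\mathcal P_j$ containing $x$. Note that $w_j$ determines $w_i$ for $i\le j$. Write $x_{<v}$ for the coordinates that precede $v$.

For random variables $\xi$ and $\zeta$, let $\pi(\xi\mid\zeta)$ be the conditional probability of the realized value of $\xi$ given the realized value of $\zeta$. This is itself a random variable. For any $\Lambda\ge1$, each of the following inequalities fails with probability at most $1/\Lambda$.

- **(A)** If $\xi$ has at most $d$ possible values for each value of $\zeta$, then $\pi(\xi\mid\zeta)\ge1/(\Lambda d)$.
- **(B)** If $\zeta$ is a function of $\zeta'$, then $\pi(\xi\mid\zeta')\ge\pi(\xi\mid\zeta)/\Lambda$.

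To verify these, condition on $\zeta$ in (A) and on $\zeta'$ in (B), and add the probabilities of the violating values of $\xi$. Over all choices of indices, only a constant number of instances of (A) and (B) occur below. Fix a constant $\Lambda$ for which all of them hold together with probability at least $1/2$.

Define
$$
\pi_{v,j}=\pi(x_v\mid x_{<v},w_j),\qquad
C_j=\{v:\ \pi_{v,i}>N^{-\alpha}\text{ for some }i\le j\}.
$$
These sets are nested. We will show that they have both required properties with probability at least $1/2-o(1)$. Any outcome $x$ for which this happens proves the theorem.

**The items of $C_j$ are paid for.** By (A), $\pi_{v,j}\ge1/(\Lambda N)$ for every $v$. By (B), $\pi_{v,j}\ge N^{-\alpha}/\Lambda$ for $v\in C_j$. Multiplying over all items gives
$$
\pi(x\mid w_j)=\prod_v\pi_{v,j}=\Omega\big(N^{-|\mathcal I|+(1-\alpha)|C_j|}\big).
$$
On the other hand, $w_j$ is a function of $x$, and (A) gives $\pi(w_j)\ge1/(\Lambda|\mathcal P_j|)$. Thus
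$$
\pi(x\mid w_j)=\frac{1}{|\mathit{Join}(\mathcal Q)|\,\pi(w_j)}=O\big(N^{-|\mathcal I|}\,|\mathcal P_j|\big).
$$
It follows that $|\mathcal P_j|=\Omega(N^{(1-\alpha)|C_j|})$. Property 1 of Lemma 3.2 gives the claimed traffic bound.

**The set $C_j$ hits $\mathcal H_j$.** Fix $v$, $j$, and a value of $(x_{<v},w_j)$. Let $D_{l,k}$ be the set of values that $f_{l,j,k}(x_v)$ takes with conditional probability greater than $N^{\eta_j-1/t}$. Then $|D_{l,k}|\le N^{1/t-\eta_j}$, so Lemma 4.3 applies. The probability that $x_v$ is exceptional and also $\pi_{v,j}\le N^{-\alpha}$ is at most
$$
LN^{1/t}\cdot N^{-\alpha}=o(1).
$$
Exclude this event for all $v$ and $j$.

Suppose that some $J\in\mathcal H_j$ is disjoint from $C_j$. Then $x_v$ is not exceptional for any $v\in J$. Each of these $t$ items rules out less than a $1/t$ fraction of the pairs $(l,k)$. Hence there is one pair for which the values $y_v=f_{l,j,k}(x_v)$ satisfy
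$$
\pi(y_v\mid x_{<v},w_j)\le N^{\eta_j-1/t}\qquad\text{for all }v\in J.
$$
The values $y_u$ with $u\in J$ and $u<v$ are functions of $x_{<v}$. By the chain rule and (B),
$$
\pi\big((y_v)_{v\in J}\mid w_j\big)
=\prod_{v\in J}\pi\big(y_v\mid (y_u)_{u\in J,\,u<v},\,w_j\big)
\le\Lambda^tN^{t\eta_j-1}
=\Lambda^tN^{\delta_j/2-1}.
$$
But $(y_v)_{v\in J}$ is the projection of the result tuple on the filter $F_{J,l,j,k}$. By Property 2 of Lemma 3.2, it has $O(N^{1-\delta_j}\log N)$ possible values given $w_j$. So (A) bounds the same probability from below by $\Omega(N^{\delta_j-1}/\log N)$. This is a contradiction for large $N$. ∎

### 4.5. The Lower Bound

**Theorem 4.5.** *For every $h\ge2$ and $0<\epsilon<1$, there are a hypergraph and constants $0<\delta_1<\dots<\delta_h<1$ and $1/\epsilon\le a_1\le\dots\le a_h$ such that the following hold for $M_j=m^{1-\delta_j}$, $T_j=m^{a_j}$, and all large $m$.*

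1. *For each $j$, a deterministic algorithm with one cache of $M_j$ words solves every query of size at most $m$ while moving at most $T_j$ words.*
2. *Every algorithm for the hierarchy $(M_1,\dots,M_h)$ has an input of size at most $m$ on which, with probability at least $1/2$, $\tau_j\ge T_j^{\beta_h-\epsilon}$ for some $j$.*

*Proof.* The function $\mathit{ratio}$ is continuous and invariant under scaling. So there is an integer vector $c$ with $\mathit{ratio}(c)>\beta_h-\epsilon/2$. Build the hypergraph from the families of Lemma 2.2, and set $a_j=\Delta c_j+4$. Lemma 4.1 with $C=S_j$ proves the first claim.

Choose $t$ large, and then $\Delta\ge 1/\epsilon$ large, so that for every $j$,
$$
\Big(1-\frac1{t-1}\Big)\big((\beta_h-\epsilon/2)\Delta c_j-ht\big)>(\beta_h-\epsilon)\,a_j .
$$
By Theorem 4.4 and Lemma 2.2, with probability at least $1/2$ there are $i\le j$ with $\tau_i\ge T_j^{\beta_h-\epsilon}\ge T_i^{\beta_h-\epsilon}$. ∎

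***Example (cont.).*** For $c=(5,8)$ and large $t$ and $\Delta$, the two memories separately permit costs of about $m^{5\Delta}$ and $m^{8\Delta}$. Together, they force an exponent close to $8\Delta$ at the outer boundary or close to $13\Delta$ at the inner one.

**Corollary 4.6.** *For every $0<\epsilon<1$, there are a hypergraph, finitely many cache sizes $M_j=m^{1-\delta_j}$, and bounds $T_j\ge m$ with the following property, for any block sizes $B_j\le\sqrt{M_j}$ and all large $m$. A cache-aware algorithm incurs at most $T_j$ misses on cache $j$. Every cache-oblivious algorithm incurs at least $T_j^{4-\epsilon}$ expected misses on some cache $j$ and some input of size at most $m$.*

*Proof.* Take $h$ with $\beta_h>4-\epsilon/4$, and apply Theorem 4.5 with $\epsilon/4$. Run the cache-oblivious algorithm on the hierarchy using Lemma 3.1. Some fixed $j$ has $\tau_j\ge T_j^{4-\epsilon/2}$ with probability at least $1/(2h)$. Since $B_j\le M_j\le m\le T_j^{\epsilon/4}$, the expected number of misses on cache $j$ is $\Omega(T_j^{4-3\epsilon/4})$. ∎

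## 5. Matching Algorithms

### 5.1. Hierarchies

**Theorem 5.1.** *Fix any hypergraph and sizes $m\ge M_1\ge\dots\ge M_h$. Suppose that, for each $j$, a deterministic one-level algorithm $\mathcal A_j$ with memory $M_j$ solves every query of size at most $m$ with traffic at most $T_j$, where $T_j\ge m$. In the hierarchy $(M_1,\dots,M_h)$, with free computation at every level, one deterministic algorithm achieves $\tau_j=O(T_j^{\beta_h})$ for all $j$.*

*Proof.* An algorithm for a smaller memory also runs in a larger one, so we may assume $T_1\le\dots\le T_h$. Take an optimal plan $j_1<\dots<j_k=h$ for $c_j=\log T_j$, and put $j_0=0$.

As in Lemma 3.2, an execution of $\mathcal A_j$ has $O(T_j/M_j)$ segments, each with a description $\sigma$ of $O(M_j)$ words. Let $\mathcal Q_\sigma$ consist of the projections, on all schemes, of the tuples emitted in that segment. It is a subquery of the query on which $\mathcal A_j$ was run, and its result contains those tuples.

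Level $j_1$ runs $\mathcal A_{j_1}$ on the input with emission suppressed, while the outer levels forward its disk requests. It records the description of each segment and *processes* it when the segment ends. Level $j_a$ processes a description $\sigma$ as follows.

- If $a=k$, it emits the tuples of the segment.
- Otherwise, it considers the execution of $\mathcal A_{j_{a+1}}$ on $\mathcal Q_\sigma$. It sends the descriptions of the segments of that execution, one at a time, to level $j_{a+1}$ for processing.

Every word sent or tuple emitted in this procedure is a function of $\sigma$ and $O(1)$ counters, so $O(M_{j_a})$ words suffice. By induction, processing $\sigma$ emits all the tuples of its segment and only result tuples.

For $j_{a-1}<j\le j_a$, the traffic is
$$
\tau_j=O\Big(M_{j_a}\prod_{b\le a}\frac{T_{j_b}}{M_{j_b}}\Big)=O\Big(\prod_{b\le a}T_{j_b}\Big).
$$
The logarithm of the last product is the charge of level $j$, which is at most $\beta_h\log T_j$. ∎

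### 5.2. Ideal Caches

In the ideal-cache model, the work of finding subqueries also causes misses. We therefore need to bound that work.

A *tiler with bound $P(m,M)$* is a deterministic RAM program that receives $m$, a query $\mathcal Q$ of size $s\le m$, and a number $M\ge|\mathcal Q|$, where $|\mathcal Q|$ is the number of relations. It generates, one after another, at most $P(m,M)$ subqueries of size at most $M$, called *tiles*, whose results together form $\mathit{Join}(\mathcal Q)$. It uses $O(s)$ consecutive words of working space and $O(P(m,M)\,M^2)$ time. We require $P$ to be computable in $O(1)$ words, non-increasing in $M$, at least $m/M$, and equal to 1 for $M\ge m$.

**Theorem 5.2.** *For every tiler, there are a constant $\gamma$ and a deterministic cache-oblivious algorithm with the following guarantee. For all $|\mathcal Q|\le M\le m$ and $B\le\sqrt M$, it incurs $O(T^4)$ misses on a cache of $\gamma M$ words, where $T=P(m,M)\,M/B$. The exponent 4 cannot be lowered.*

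*Proof.* For $u=0,1,\dots$, let $M^{(u)}$ be the smallest power of two that is at least $|\mathcal Q|$ and satisfies $P(m,M^{(u)})\le2^{2^u}$. Stage 0 tiles the input with parameter $M^{(0)}$. Stage $u$ tiles each tile of stage $u-1$ with parameter $M^{(u)}$, and is skipped if the parameter is unchanged. The recursion runs depth-first on a stack. Once the parameter reaches its constant minimum, tiles are solved directly. Parameters are recomputed when needed, at $O(1)$ misses each time.

There are at most $2^{2^{u+1}}$ tiles at stage $u$. Generating all of them takes $O(2^{2^{u+1}}(M^{(u)})^2)$ time.

Fix $M$ and write $P=P(m,M)$. Let $i\ge0$ be the smallest integer with $P\le2^{2^i}$. Then $2^{2^i}\le2P^2$ and $M^{(i)}\le2M$. Stage $i$ takes $O(P^4M^2)$ time. The earlier stages take $O(P^2m^2)=O(P^4M^2)$ time in total, because $m\le PM$. We allow one miss per step of these stages.

The remaining work on a tile of stage $i$ uses $O(M)$ consecutive words, since the parameters of the executed stages decrease geometrically. It incurs $O(M)$ misses per tile. The total is $O(P^4M^2)$, which is $O(T^4)$ because $B^4\le M^2$.

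For the last claim, consider the hypergraph of Corollary 4.6. The construction of Lemma 4.1 can generate tiles of any size $M\ge r_0$, in linear space and $O(m^2)$ time per tile. Choosing the best $j$ gives a tiler with
$$
P(m,M)=O\Big(\min_j\ m^{|S_j|+2}(m/M)^{r_j}\Big)\qquad\text{for } M<m.
$$
For large $m$, this satisfies $P(m,M_j)\,M_j\le m^{|S_j|+4}=T_j$. Our lower bounds are unaffected by constant factors in the memory sizes, so Corollary 4.6 applies. ∎

## 6. Joins over a Bounded Domain

We now take all values from $[n]$ and measure the worst-case cost as a function of $n$. This is the usual measure for dense tensor computations.

Let $(\mathcal V,\mathcal E)$ be the hypergraph. For $s\in[0,1]^{\mathcal V}$, write $|s|=\sum_X s_X$. Call $s$ *$\mu$-feasible* if
$$
\sum_{X\in U}(1-s_X)\le\mu\qquad\text{for every }U\in\mathcal E .
$$
This says that cutting the domain of each $X$ into $n^{s_X}$ equal ranges cuts every relation into pieces of size at most $n^\mu$. Let $\mathit{opt}(\mu)$ be the minimum of $|s|$ over the $\mu$-feasible vectors. This is the tiling program of Dinh and Demmel [8]. The function $\mathit{opt}$ is continuous and piecewise linear, and it is positive when $\mu$ is below the maximum arity.

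The next lemma uses the chain-rule argument familiar from proofs of Shearer's inequality [5, 20].

**Lemma 6.1.** *Let $M_j=\Theta(n^{\mu_j})$ for constants $\mu_1>\dots>\mu_h>0$. Every algorithm for this hierarchy has an input on which the following holds with probability at least $1/2$. There are vectors $s^1\le\dots\le s^h$ such that $s^j$ is $\mu_j$-feasible and $\sum_{i\le j}(\tau_i/M_i+1)\ge n^{|s^j|-o(1)}$.*

*Proof.* Apply Lemma 3.2 to the query whose relations contain all tuples over $[n]$. Let $x$ be a uniform result tuple and $w_j$ its part in $\mathcal P_j$. Order the attributes and, with entropies in base $n$, set $g^j_X=H(x_X\mid x_{<X},w_j)\in[0,1]$.

Conditioning does not increase entropy. Hence $g^1\ge\dots\ge g^h$, and every edge $U$ satisfies
$$
\sum_{X\in U}g^j_X\le H(x_U\mid w_j)\le\mu_j+o(1).
$$
Moreover, $|g^j|=H(x\mid w_j)\ge|\mathcal V|-\log_n|\mathcal P_j|-o(1)$. Take $s^j=\mathbf 1-(1-o(1))g^j$, with one common factor that makes all these vectors feasible. ∎

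The constant $\mathrm e$ is the optimal ratio of randomized online bidding [6]. In the next theorem, convex combinations of feasible vectors play the role of random bids.

**Theorem 6.2.**

1. *Every hypergraph has a deterministic cache-oblivious algorithm for inputs over $[n]$ with the following guarantee. Let $M=\Theta(n^\mu)$ for a constant $\mu>0$ below the maximum arity, and let $B\le\sqrt M$. If some cache-aware algorithm incurs at most $T$ expected misses on every input over $[n]$, the cache-oblivious algorithm incurs at most $T^{\mathrm e+o(1)}$.*
2. *For every $0<\epsilon<1$, there are a hypergraph, finitely many cache sizes $M_j=\Theta(n^{\mu_j})$ of this kind, and bounds $T_j\ge n$, such that the following holds for large $n$ and any $B_j\le\sqrt{M_j}$. A cache-aware algorithm incurs at most $T_j$ misses on cache $j$. Every cache-oblivious algorithm incurs at least $T_j^{\mathrm e-\epsilon}$ expected misses on some cache $j$ and some input over $[n]$.*

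*Proof of (1).* For $b>0$, let $s(b)$ be the lexicographically first vector that minimizes $\max_U\sum_{X\in U}(1-s_X)$ subject to $s\in[0,1]^{\mathcal V}$ and $|s|\le b$. It depends piecewise linearly on $b$, and it is $\mu$-feasible whenever $b\ge\mathit{opt}(\mu)$. Define, coordinate by coordinate,
$$
z(b)=\min\Big\{\mathbf 1,\ \int_0^b s(y)\,\frac{dy}{y}\Big\}.
$$
Then $z$ is non-decreasing and $|z(b)|\le b$. The measure $dy/y$ gives mass 1 to the interval $[\mathit{opt}(\mu),\,\mathrm e\cdot\mathit{opt}(\mu)]$. So $z(\mathrm e\cdot\mathit{opt}(\mu))$ dominates a convex combination of $\mu$-feasible vectors, and is itself $\mu$-feasible.

We may assume $n=2^\ell$ and write values with $\ell$ bits. For each $b$, consider the leading $\lceil\ell z_X(b)\rceil$ bit positions of every attribute $X$. These sets grow with $b$. Thus all $\ell|\mathcal V|$ positions can be ordered so that, for every integer $u\ge0$, some prefix of length at most $\mathrm e\ell\cdot\mathit{opt}(u/\ell)+|\mathcal V|$ leaves at most $u$ positions of each edge outside it. Exhaustive search finds such an order in polylogarithmic space, and hence with polylogarithmically many misses.

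Store each relation as a membership array, indexed by the bits of its attributes in this order. Count through all assignments in the same order, and emit those that pass all membership tests.

Take $u=\lfloor\mu\ell\rfloor-O(1)$. While the corresponding prefix is fixed, the algorithm touches only one range of at most $2^u$ consecutive cells in each array, and these ranges fit in the cache. The prefix takes $O(n^{\mathrm e\cdot\mathit{opt}(\mu)})$ values. Building the array for an edge $U$ costs $O(n^{|U|})=O(n^{\mathit{opt}(\mu)}M)$ misses. The total is therefore $O(n^{\mathrm e\cdot\mathit{opt}(\mu)}M)$.

Lemmas 3.1 and 6.1 with $h=1$ give $T\ge n^{\mathit{opt}(\mu)-o(1)}M/B$. Since $M\le(M/B)^2$, the total is at most $T^{\mathrm e+o(1)}$.

*Proof of (2).* Take $h$ large, and then $\Delta$ much larger. For $0\le j\le h$, let $d_j=h^{h-j}$ and $\mu_j=hd_0+d_j$. The attributes form groups $S_1,\dots,S_h$ with $|S_i|=i\Delta$, and a *padding* group of size $\Delta^2$. For $j\in[h]$, the edges of *type $j$* are all the sets of size $\mu_{j-1}$ that contain exactly $d_{j-1}$ attributes from each of $S_j,\dots,S_h$, and otherwise only padding attributes. Each contains at most $hd_0$ padding attributes.

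The indicator vector of $S_j$ is $\mu_j$-feasible. Indeed, an edge of type at most $j$ has $hd_0$ attributes outside $S_j$, and an edge of larger type has size at most $\mu_j$. A cache-aware algorithm with a suitable $M_j=\Theta(n^{\mu_j})$ can thus scan the input once per assignment to $S_j$ and join the matching tuples in the cache. Its cost is at most $T_j=n^{j\Delta+\mu_0+1}$.

Suppose $s^1\le\dots\le s^h$ are feasible for $\mu_1,\dots,\mu_h$, respectively, and $|s^j|\le\lambda j\Delta$ for all $j$, where $\lambda\le3$. We claim that $\lambda\ge\mathrm e-O(1/\log h)$, with an absolute constant.

Let $x^j_i$ be the average of $s^j$ over $S_i$. The average over the padding group is at most $3h/\Delta$. Averaging the constraints of type $j$ gives, for large $\Delta$, the first of the two inequalities
$$
\sum_{i=j}^h x^j_i\ \ge\ 1-\frac{2}{h},
\qquad\qquad
\sum_{i=1}^h i\,x^j_i\ \le\ \lambda j .
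$$
The second follows from the bound on $|s^j|$.

Put $y_i=x^i_i$. Nesting gives $x^j_i\ge y_i$ for $i\le j$, and $x^j_i\le y_i$ for $i\ge j$. Writing $i=\mathrm ej-(\mathrm ej-i)$ for $i\ge j$, we obtain
$$
\lambda j\ \ge\ \mathrm ej\Big(1-\frac2h\Big)+\sum_{i<j}i\,y_i-\sum_{j\le i<\mathrm ej}(\mathrm ej-i)\,y_i ,
$$
where all indices are at most $h$. Divide by $j^2$ and sum over $j\in[h]$. Comparison with integrals shows that the coefficient of $y_i$ is
$$
i\sum_{i/\mathrm e<j\le h}\frac1{j^2}-\mathrm e\sum_{i/\mathrm e<j\le i}\frac1j
\ \ge\ \Big(\mathrm e-\frac{\mathrm e^2}{i}-\frac ih\Big)-\mathrm e\Big(1+\frac{\mathrm e}{i}\Big)
=-\frac{2\mathrm e^2}{i}-\frac ih .
$$
We also have $\sum_{i\le j}i\,y_i\le3j$ for every $j$. This gives $\sum_i i\,y_i/h\le3$ and, by summing over dyadic ranges, $\sum_i y_i/i\le12$. Consequently,
$$
\big(\lambda-\mathrm e(1-2/h)\big)\sum_{j\le h}\frac1j\ \ge\ -24\mathrm e^2-3,
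$$
which proves the claim.

For large $h$, every nested feasible sequence therefore has $|s^j|\ge(\mathrm e-\epsilon/2)j\Delta$ for some $j$. By Lemma 6.1, with probability at least $1/2$ there are $i\le j$ with $\tau_i\ge n^{(\mathrm e-\epsilon/2)j\Delta-o(1)}$. Some fixed pair $(i,j)$ occurs with constant probability. Lemma 3.1 converts traffic into misses at a loss of a factor $O(n^{\mu_0})$. For large $\Delta$, the expected number of misses on cache $i$ is at least $T_j^{\mathrm e-\epsilon}\ge T_i^{\mathrm e-\epsilon}$. ∎

## 7. Concluding Remarks

The costs of a join at individual memory sizes determine its cost on a hierarchy with free computation only up to a power. That power is the golden ratio for two levels and approaches 4 for many. Over a bounded domain, the corresponding power for cache-oblivious algorithms is $\mathrm e$. Two questions remain open.

- Corollary 4.6 applies to every cache-oblivious algorithm, but Theorem 5.2 starts from a tiler. We have not shown that an arbitrary cache-aware join algorithm, which may do exponential work inside its cache, has a cache-oblivious counterpart of cost $O(T^4)$.
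- The hard queries have very large arity, and the memory sizes in Theorem 4.5 are $m^{1-\delta}$ for small $\delta$. The bounds for binary relations [17] can be nested without polynomial loss. It would be interesting to know the worst exponent for each fixed arity.
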